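# Consistency of scalable Total BETI for 3D coercive contact problems of linear elastostatics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Total BETI algorithm of Bouchala, Dostál, and Sadowská is scalable when the ratio $H/h$ of the decomposition and discretization parameters is bounded. We ask what the discrete solutions converge to in this regime. We consider their model contact problem, decomposed into congruent boxes with identical meshes. If the local mesh is fixed up to scaling, the limit solves the contact problem with the volume force $\Theta f$ in place of $f$, where $\Theta$ is a $3\times3$ matrix. For every Poisson ratio in $(0,1/2)$ and every $H/h$, we prove that $\Theta\ne I$ for almost all choices of the box and its grid lines. For cubes with the symmetric uniform mesh and $H/h=2$, we prove it for all but at most nine Poisson ratios. For any fixed box and quasi-uniform meshes, convergence is uniform on bounded sets of $L^2$ loads if and only if $H/h\to\infty$. Restoring the resultant force on each subdomain removes the defect without changing any matrix. The error is then at most a constant times that of linear finite elements plus $O(h)$, uniformly in $H$.

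**Keywords** Boundary elements, contact problems, domain decomposition, BETI, Newton potential, consistency.

**AMS Subject Classifications:** 65N38, 65N55, 65N15, 74M15

## 1 Introduction

Scalability of a domain decomposition solver is a statement about a sequence of discrete problems in which the number of subdomains grows with the number of unknowns. It is useful only if the discrete solutions converge along the same sequence. For conforming finite elements this needs no separate proof, since the decomposition does not affect the discrete solution. For boundary elements the decomposition is a part of the discretization. If $H/h$ is bounded, then each local integral equation is solved on a bounded number of elements, however small $h$ may be.

Bouchala, Dostál, and Sadowská [1] applied the Boundary Element Tearing and Interconnecting (BETI) method of Langer and Steinbach [11], in its Total or All Floating variant [5, 13], to 3D contact problems with volume forces. They bounded the number of matrix–vector multiplications under the assumption that $H/h$ is bounded. Our question is what their discrete solutions converge to under this assumption.

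Let us recall the related error estimates. The classical analysis of boundary element domain decomposition [10, 16] keeps the subdomains fixed. With shrinking subdomains and a bounded number of elements on each, the discretization becomes the BEM-based finite element method of Copeland, Langer, and Pusch [3]. Hofreither, Langer, and Pechstein [9] and Hofreither [8] proved its convergence for diffusion problems without a volume source. Rjasanow and Weißer [14] treat sources by means of the trial functions themselves. These results do not cover the load vector of [1], which comes from a Galerkin approximation of the Newton operator. We know of no analysis of this vector for shrinking subdomains.

We show that it is in general inconsistent. We work with the model problem of [1], congruent box subdomains, identical quasi-uniform triangulations, and exactly evaluated integrals. The results are as follows.

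- If the local mesh is fixed up to scaling, then the discrete solutions converge to the solution for the load $\Theta f$ (Theorem 6.1).
- For every Poisson ratio in $(0,1/2)$ and every $H/h$, we have $\Theta\neq I$ for almost all boxes and grids (Theorem 7.1). The same holds for the symmetric uniform mesh of the cube with $H/h=2$, except for at most nine Poisson ratios (Theorem 7.2).
- The worst error over a ball of $L^2$ loads lies between multiples of $(h/H)^{5/2}$ and $(h/H)^{3/2}$, up to terms that vanish with $h$ (Theorem 6.2). Here no box, grid, or Poisson ratio is exceptional.
- Adding one constant traction per subdomain makes the scheme as accurate as linear finite elements, up to a constant factor and a term $O(h)$, for all $H$ (Theorem 5.1).

Our error analysis follows Strang's treatment of variational crimes [18]. The comparison with finite elements by means of face bubbles, which avoids regularity assumptions, is an idea taken from Gudi [6].

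Sections 2 and 3 introduce the continuous and discrete problems. Section 4 gives a general error estimate, which we apply to the corrected scheme in Section 5 and to the original one in Section 6. In Section 7 we show that the limit can be wrong.

## 2 Model Contact Problem

Let $\Omega:=(0,1)^3$, and let $\Gamma_u$ and $\Gamma_c$ be its faces $x_2=0$ and $x_3=0$. The body is homogeneous and isotropic, with the Young modulus $E>0$, the Poisson ratio $\nu\in(0,1/2)$, and the Lamé operator $\mathcal L:=-\operatorname{div}\sigma$. We call a field $v$ *harmonic* if $\mathcal Lv=0$. Function spaces consist of vector fields. We write $(\cdot,\cdot)$ for the scalar product in $L^2(\Omega)$, and $\|\cdot\|_0$, $\|\cdot\|_1$ for the norms in $L^2(\Omega)$, $H^1(\Omega)$.

Given $d<0$, let

$$a(u,v):=\int_\Omega\sigma(u):e(v)\,\mathrm dx,\qquad \mathcal K:=\{v\in H^1(\Omega):\ v=0\text{ on }\Gamma_u,\ v_3\ge d\text{ on }\Gamma_c\}.$$

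For $f\in L^2(\Omega)$, the displacement $u(f)\in\mathcal K$ is defined by

$$a(u(f),v-u(f))\ge(f,v-u(f))\quad\text{for all }v\in\mathcal K. \tag{2.1}$$

By Korn's inequality it exists, is unique, and depends Lipschitz continuously on $f\in H^1(\Omega)'$. Moreover, $\mathcal Lu(f)=f$ in $\Omega$, so different loads give different displacements.

## 3 Domain Decomposition and Discrete Problem

Let us fix a reference box $Q:=(0,l_1)\times(0,l_2)\times(0,l_3)$ with the boundary $\Gamma$. A *grid* is a system of points

$$0=s^i_0<s^i_1<\dots<s^i_n=l_i,\qquad i=1,2,3.$$

It divides $\Gamma$ into rectangles. We cut each of them by a diagonal, in the same way on opposite faces, and call the resulting triangles *panels*. We assume that all grid intervals have lengths in $[1/(\Lambda n),\Lambda/n]$ for a fixed $\Lambda$.

The domain $\Omega$ is tiled by the subdomains $\Omega_m:=x_m+HQ$, whose boundaries $\Gamma_m$ carry the scaled panels. Such tilings exist for arbitrarily small $H$ if the ratios $l_i/l_j$ are rational. We put $h:=H/n$. The experiments in [1] use the unit cube and uniform grids. In Sections 3–6, the positive constants $c,C$ depend only on $Q,\Lambda,E,\nu$. We denote by $a_m$, $(\cdot,\cdot)_m$, and $\|\cdot\|_{0,m}$ the restrictions to $\Omega_m$, and by $\langle\cdot,\cdot\rangle$ the duality on a subdomain boundary. A field is *mean-free* if its mean over every panel of that boundary is zero.

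Kelvin's tensor is

$$U(x)=c_0\left(\frac{\kappa I}{|x|}+\frac{xx^\top}{|x|^3}\right),\qquad \kappa:=3-4\nu,\quad c_0:=\frac{1+\nu}{8\pi E(1-\nu)}.$$

Let $\mathcal V_mt$ be the single layer potential in $\mathbb R^3$ of a density $t$ on $\Gamma_m$, and let $V_mt$ be its trace. Let $K_m$, $D_m$, and $N_{m,0}$ be the double layer, hypersingular, and Newton potential operators, and put $T_m:=\frac12I+K_m$. We shall use the following known facts.

**(F1)** [17] The Steklov–Poincaré operator is $S_m=V_m^{-1}T_m=D_m+T_m'V_m^{-1}T_m$. For $v$ harmonic in $\Omega_m$,
$$\langle S_mv,\varphi\rangle=a_m(v,\varphi),\qquad \langle D_mv,v\rangle\ge c\,a_m(v,v).$$

**(F2)** [17] For $q\in L^6(\mathbb R^3)$ with $\nabla q\in L^2(\mathbb R^3)$, in particular for single layer potentials,
$$a_{\mathbb R^3}(\mathcal V_mt,q)=\langle t,q\rangle,\qquad a_{\mathbb R^3}(q,q)\ge c\|\nabla q\|^2_{L^2(\mathbb R^3)}.$$

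**(F3)** [12, Chapter 4] The Dirichlet problem for $\mathcal L$ in a convex polyhedron is $H^2$-regular. Thus $|z|_{H^2(\Omega_m)}\le C\|\mathcal Lz\|_{0,m}$ for $z\in H_0^1(\Omega_m)$ with $\mathcal Lz\in L^2(\Omega_m)$.

**(F4)** [4] $V_m^{-1}$ maps $H^1(\Gamma_m)$ into $L^2(\Gamma_m)$.

The constants in (F1)–(F3) do not depend on $H$, by scaling.

For $v\in H^1(\Omega)$, let $\mathcal Ev$ be the field that equals $v$ on the skeleton $\bigcup_m\Gamma_m$ and is harmonic in each $\Omega_m$. We identify fields on the skeleton with these extensions. On fields vanishing on $\Gamma_u$, the operator $\mathcal E$ is an $a$-orthogonal projector, so it is uniformly bounded in $H^1(\Omega)$. The boundary weak solution of [1] is $\mathcal Eu(f)$. The remainder solves local Dirichlet problems with the load $f$, so the Friedrichs inequality gives

$$\|u(f)-\mathcal Eu(f)\|_1\le CH\|f\|_0. \tag{3.1}$$

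Let $W_h$ consist of the continuous fields on the skeleton that are linear on the panels and vanish on $\Gamma_u$, and put $\mathcal K_h:=\mathcal K\cap W_h$. Let $V_{m,h}^{-1}g$ denote the Galerkin approximation of $V_m^{-1}g$. It is the panelwise constant density $t_h$ for which $V_mt_h-g$ is mean-free. The approximate forms of [1] are

$$\widetilde a(v,\varphi):=\sum_m\Big(\langle D_mv,\varphi\rangle+\langle V_{m,h}^{-1}T_mv,T_m\varphi\rangle\Big),$$

$$\widetilde{\mathcal F}(v):=\sum_m\langle\widetilde N_mf,v\rangle,\qquad \widetilde N_mf:=V_{m,h}^{-1}N_{m,0}f .$$

By (F1) and Korn's inequality, $\widetilde a(v,v)\ge c\|v\|_1^2$ on $W_h$. For a linear functional $\ell$, let $u_h[\ell]$ be the minimizer of $\frac12\widetilde a(v,v)-\ell(v)$ over $\mathcal K_h$. Then $u_h(f):=u_h[\widetilde{\mathcal F}]$ is the solution of the Total BETI problem (4.4) of [1].

The symmetry of $U$ and of $V_{m,h}^{-1}$ gives

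$$\langle\widetilde N_mf,v\rangle=(f,Y_mv)_m,\qquad Y_mv:=\mathcal V_mV_{m,h}^{-1}v. \tag{3.2}$$

Thus the load acts on $Y_mv$, which is harmonic in $\Omega_m$ and has the same panel means as $v$. We shall see that $Y_m$ does not reproduce translations.

## 4 Comparison with Finite Elements

The grids divide $\Omega$ into rectangular cells. Let us cut the cell faces off the skeleton by diagonals and join every triangle with the centres of the adjacent cells. This gives a shape regular tetrahedral mesh of size comparable to $h$, whose faces on the skeleton are the panels. Let $u^{\rm FE}(f)$ be the linear finite element solution of (2.1) on this mesh, and let

$$\varepsilon_h(f):=\|u(f)-u^{\rm FE}(f)\|_1 .$$

**Lemma 4.1** *For every $R>0$, we have $\sup_{\|f\|_0\le R}\varepsilon_h(f)\to0$ as $h\to0$, uniformly in $H$ and the grid.*

PROOF: Smooth feasible fields are dense in $\mathcal K$. To see this for the third component, write $v_3=\max\{v_3,d\}-(d-v_3)^+$. Extend the first term by zero across $\Gamma_u$ and the second by zero across $\Gamma_u\cup\Gamma_c$. Reflect both across the other faces, shift, and mollify. Nodal interpolants of smooth feasible fields are feasible, so $\varepsilon_h(f)\to0$ for each $f$ by the standard convergence theorem [7]. The convergence is uniform because $\varepsilon_h$ is uniformly Lipschitz on $H^1(\Omega)'$, where the ball of $L^2(\Omega)$ is compact. □

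**Lemma 4.2** *Let $\psi\in H^1(\Omega_m)$ be mean-free.*

*(i) There is $\psi'$ with $\psi-\psi'\in H_0^1(\Omega_m)$ such that $a_m(v,\psi')=0$ for every finite element field $v$, and*
$$h^{-1}\|\psi'\|_{0,m}+\|\nabla\psi'\|_{0,m}\le C\|\nabla\psi\|_{0,m}.$$

*(ii) If $\psi$ is harmonic, then $\|\psi\|_{0,m}\le Ch\|\nabla\psi\|_{0,m}$.*

PROOF: (i) Let $\Pi\psi$ be the Clément interpolant [2] with zero values at the nodes of $\Gamma_m$. The patch of each such node contains a panel, on which $\psi$ has zero mean. Hence the Poincaré inequality gives the required bound for $\psi-\Pi\psi$, as in the usual proof for zero boundary values.

Now subtract from $\psi-\Pi\psi$ multiples of the cubic bubbles of the interior faces, so that its means over all faces vanish. The scaled trace inequality shows that the bound is preserved. The resulting field $\psi'$ satisfies $\int\nabla\psi'=0$ on each tetrahedron, where $\sigma(v)$ is constant. Thus $a_m(v,\psi')=0$.

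(ii) Let $z\in H_0^1(\Omega_m)$ solve $\mathcal Lz=\psi$, and let $z_I$ be its nodal interpolant. Since $a_m(z,\psi)=0$,

$$(\psi,\psi-\psi')_m=a_m(z,\psi-\psi')=-a_m(z-z_I,\psi').$$

By (i) and (F3), $\|\psi\|_{0,m}^2\le Ch\|\psi\|_{0,m}\|\nabla\psi\|_{0,m}$. □

**Theorem 4.1** *Let $g\in L^2(\Omega)$, and let $|\ell(v)-(g,v)|\le\rho\|v\|_1$ for all $v\in W_h$. Then*

$$\|\mathcal Eu(g)-u_h[\ell]\|_1\le C\big(\varepsilon_h(g)+h\|g\|_0+\rho\big).$$

PROOF: Put $u:=u(g)$, $u^{\rm FE}:=u^{\rm FE}(g)$, $v:=\mathcal Eu^{\rm FE}\in\mathcal K_h$, and $\varphi:=u_h[\ell]-v$. Since $\|\mathcal Eu-v\|_1\le C\varepsilon_h(g)$, it suffices to estimate $\varphi$. The discrete variational inequality gives

$$c\|\varphi\|_1^2\le\ell(\varphi)-\widetilde a(v,\varphi)=\big[\ell(\varphi)-(g,\varphi)\big]+\big[(g,\varphi)-a(v,\varphi)\big]+\big[a(v,\varphi)-\widetilde a(v,\varphi)\big]. \tag{4.1}$$

The first bracket is at most $\rho\|\varphi\|_1$.

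For the second, let $\varphi_I$ be a Scott–Zhang interpolant [15] of $\varphi$ that preserves the values on the skeleton. Then $u^{\rm FE}+\varphi_I$ is feasible, so $a(u^{\rm FE},\varphi_I)\ge(g,\varphi_I)$. Moreover, $a(v,\varphi)=a(u^{\rm FE},\varphi)$, and $\varphi-\varphi_I$ vanishes on the skeleton. Therefore

$$(g,\varphi)-a(v,\varphi)\le(g,\varphi-\varphi_I)-a(u^{\rm FE},\varphi-\varphi_I)=a(u-u^{\rm FE},\varphi-\varphi_I)\le C\varepsilon_h(g)\|\varphi\|_1 .$$

For the third, define on each subdomain

$$t:=V_m^{-1}T_m\varphi,\qquad t_h:=V_{m,h}^{-1}T_m\varphi,\qquad \psi_m:=\mathcal V_m(t-t_h). \tag{4.2}$$

The field $\psi_m$ is harmonic in $\Omega_m$ and mean-free. By (F2), Galerkin orthogonality, and (F1),

$$c\|\nabla\psi_m\|_{0,m}^2\le\langle V_m(t-t_h),t-t_h\rangle\le\langle V_mt,t\rangle\le a_m(\varphi,\varphi).$$

The contribution of $\Omega_m$ to the third bracket is

$$\langle T_mv,t-t_h\rangle=\langle S_mv,\psi_m\rangle=a_m(v,\psi_m)=a_m(u^{\rm FE},\psi_m).$$

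With $\psi_m'$ from Lemma 4.2(i), this equals

$$a_m(u^{\rm FE},\psi_m-\psi_m')=a_m(u^{\rm FE}-u,\psi_m-\psi_m')+(g,\psi_m-\psi_m')_m .$$

Summing over $m$ and using both parts of Lemma 4.2, we bound the third bracket by $C(\varepsilon_h(g)+h\|g\|_0)\|\varphi\|_1$. The assertion follows from (4.1). □

## 5 Equilibrated Newton Operator

The exact traction $V_m^{-1}N_{m,0}f$ has the resultant $\int_{\Omega_m}f$. Let us impose this property on its approximation by adding a constant traction:

$$\widetilde N_m^{\rm eq}f:=\widetilde N_mf+\frac1{|\Gamma_m|}\left(\int_{\Omega_m}f\,\mathrm dx-\int_{\Gamma_m}\widetilde N_mf\,\mathrm ds\right).$$

Put $\mathcal F^{\rm eq}(v):=\sum_m\langle\widetilde N_m^{\rm eq}f,v\rangle$ and $u_h^{\rm eq}(f):=u_h[\mathcal F^{\rm eq}]$. If $\overline v_m$ denotes the mean of $v$ over $\Gamma_m$, then (3.2) gives

$$\mathcal F^{\rm eq}(v)=\sum_m\big(f,\ \overline v_m+Y_m(v-\overline v_m)\big)_m. \tag{5.1}$$

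**Theorem 5.1** *For all $H$, $h$, and $f\in L^2(\Omega)$,*

$$|\mathcal F^{\rm eq}(v)-(f,v)|\le Ch\|f\|_0\|v\|_1\quad\text{for }v\in W_h, \tag{5.2}$$

$$\|\mathcal Eu(f)-u_h^{\rm eq}(f)\|_1\le C\big(\varepsilon_h(f)+h\|f\|_0\big). \tag{5.3}$$

*In particular, the error tends to zero with $h$, uniformly in $H$ and on bounded sets of loads.*

PROOF: Put $v_0:=v-\overline v_m$ in $\Omega_m$ and $y:=Y_mv_0$. By the Poincaré inequality and scaling, $v_0$ has a compactly supported extension $q$ with $\|\nabla q\|_{L^2(\mathbb R^3)}\le C\|\nabla v\|_{0,m}$. By (F2),

$$a_{\mathbb R^3}(y,y)=\langle V_{m,h}^{-1}v_0,v_0\rangle=a_{\mathbb R^3}(y,q),$$

so $\|\nabla y\|_{0,m}\le C\|\nabla v\|_{0,m}$. The field $y-v_0$ is harmonic and mean-free, so Lemma 4.2(ii) gives $\|y-v_0\|_{0,m}\le Ch\|\nabla v\|_{0,m}$. Now (5.2) follows from (5.1). The rest follows from Theorem 4.1 and Lemma 4.1. □

The correction changes only the load vector, at a cost proportional to the number of panels once the integrals $\int_{\Omega_m}f$ are known. The stiffness matrices, the constraints, and the natural coarse grid are those of [1]. Hence the scalability analysis given there applies to the corrected problem without change.

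**Remark 5.1** The Calderón identities give a second representation of the Newton operator, $T_m'V_m^{-1}N_{m,0}-N_{m,1}$, where $N_{m,1}f$ is the traction of the Newton potential. If we replace $V_m^{-1}$ by $V_{m,h}^{-1}$ in it, then the error of the load at $\varphi$ is $\sum_m(f,\psi_m)_m$, with $\psi_m$ from (4.2). By Lemma 4.2(ii), this variant also satisfies (5.2) and (5.3), but it requires an additional volume potential.

## 6 Limit of the Original Scheme

Let us now work on the reference box and drop the index $m$. For a constant vector $b\in\mathbb R^3$, let

$$w:=V^{-1}b,\qquad w_h:=V_h^{-1}b,\qquad G(x)b:=(Yb)(x)-b\quad\text{for }x\in Q.$$

Since $\mathcal Vw=b$ in $Q$, we have $Gb=\mathcal V(w_h-w)$. We associate with the $3\times3$ matrix function $G$ the quantities

$$\Theta:=I+\frac1{|Q|}\int_QG^\top\mathrm dx,\qquad \delta^2:=\max_{|b|=1}\frac1{|Q|}\int_Q|Gb|^2\,\mathrm dx .$$

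By the homogeneity of $U$, we have $Y_mb-b=G_mb$ in $\Omega_m$, where $G_m(x):=G((x-x_m)/H)$. In particular, for a constant load $f$, the resultant of $\widetilde N_mf$ is $|\Omega_m|\,\Theta f$, whatever the value of $H$.

**Lemma 6.1** *Let $n$ and the choice of diagonals be fixed. The panel values of $w_h$ and the matrix $\Theta$ are real analytic functions of $s=(s^i_j)$ on the convex cone $\mathcal S_n\subset\mathbb R^{3n}$ of all grids of all boxes.*

PROOF: Fix a grid $s^0$, and let $\Phi_s$ be the coordinatewise piecewise affine map that takes $s^0$ to $s$. It depends linearly on $s$. For complex $s$, the vector $z:=\Phi_sx-\Phi_sy$ satisfies $|z-(x-y)|\le C|s-s^0||x-y|$. Hence $\operatorname{Re}(z^\top z)\ge\frac12|x-y|^2$ for $s$ near $s^0$. There $U(z)$, with $|z|$ replaced by $(z^\top z)^{1/2}$, is holomorphic in $s$ and bounded by $C/|x-y|$. The Jacobians are polynomials in $s$. Thus the integrals of $U(x-y)$ over two panels, or over a panel and the box, are analytic. The Galerkin matrix is invertible for real $s$, which completes the proof. □

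**Lemma 6.2** *We have $c\,n^{-5/2}\le\delta\le C\,n^{-3/2}$.*

PROOF: Let $|b|=1$, $g:=Gb$, and $\eta^2:=\langle V(w-w_h),w-w_h\rangle$.

*Upper bound.* By (F2), $\|\nabla g\|_{L^2(Q)}\le C\eta$. The field $g$ is mean-free, so the trace and Poincaré inequalities on the tetrahedra adjacent to $\Gamma$ give $\|g\|_{L^2(\Gamma)}\le Cn^{-1/2}\eta$. Since $\eta^2=-\langle w,g\rangle$ and $w\in L^2(\Gamma)$ by (F4), we get

$$\eta\le Cn^{-1/2}. \tag{6.1}$$

Lemma 4.2(ii) now yields $\|g\|_{L^2(Q)}\le Cn^{-3/2}$.

*Positivity.* Fix $b:=e_3$. The field $y:=\mathcal Vw$ is harmonic outside $Q$ and equals $b$ on $\Gamma$. It is therefore smooth up to the open faces, and $-w$ is its exterior traction.

Suppose that $w$ is constant on an open part of a face. There is an affine field with the same displacement and traction there as $y$. The difference, extended by zero into $Q$, is harmonic near that part, hence analytic, hence zero. So $y$ is affine in the whole exterior of $Q$. It decays at infinity and thus vanishes, which contradicts $b\neq0$.

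It follows that $w_h\ne w$, so $\delta>0$ for every grid. By Lemma 6.1, $\delta$ depends continuously on the grid of $Q$. By compactness, it remains to prove the lower bound for large $n$.

*Lower bound.* As $w$ is not constant on a face $\Gamma'$, there are a closed disc $\omega$ inside $\Gamma'$, a component $i$, a tangential direction $j$, and a sign such that $\pm\partial_jw_i\ge c$ on $\omega$. At least $cn^2$ panels lie in $\omega$. In each of them place a scaled copy of a fixed smooth nonnegative bump, of height $1/n$ and radius $c/n$. Let $\phi$ be the sum of these bumps, and let $\psi:=\mp\partial_j\phi\,e_i$. Then $\psi$ is mean-free and

$$\langle w,\psi\rangle\ge c/n,\qquad \|\psi\|_{H^{-1}}\le C/n,\qquad \|\psi\|_{H^{3/2}}\le Cn^{3/2}, \tag{6.2}$$

with the norms taken in the plane of $\Gamma'$.

In this plane, $V$ acts on densities supported in $\Gamma'$ as a Fourier multiplier $\operatorname{Op}(M)$. The matrix $M(\xi)$ is positive definite, smooth for $\xi\ne0$, and homogeneous of degree $-1$. Let $P(\xi)$ be smooth, zero near the origin, and equal to $M(\xi)^{-1}$ for $|\xi|\ge1$. Choose $\zeta\in C_0^\infty(\Gamma')$ equal to one near $\omega$, and put $\chi:=\zeta\operatorname{Op}(P)\psi$. On $\Gamma'$,

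$$V\chi-\psi=\operatorname{Op}(MP-I)\psi-\operatorname{Op}(M)(1-\zeta)\operatorname{Op}(P)\psi .$$

Both terms are smoothing in $\psi$. Indeed, $MP-I$ has compact support, and the kernel of $\operatorname{Op}(P)$ is smooth and rapidly decreasing away from the origin. On the other faces, $V\chi$ is given by a smooth kernel. Hence

$$\|\chi\|_{H^{1/2}}\le C\|\psi\|_{H^{3/2}},\qquad \|V\chi-\psi\|_{H^{1/2}(\Gamma)}\le C\|\psi\|_{H^{-1}}. \tag{6.3}$$

The support of $\chi$ lies in a fixed compact part of $\Gamma'$. By the trace theorem, there is $z\in H^2(Q)\cap H_0^1(Q)$ with the traction $\chi$ and $\|z\|_{H^2(Q)}\le C\|\chi\|_{H^{1/2}}$. Since $g$ is harmonic, Green's formula gives $\langle\chi,g\rangle=-\int_Q\mathcal Lz\cdot g$. Using (6.1)–(6.3), we obtain

$$\frac cn\le\langle w-w_h,\psi\rangle=-\langle\chi,g\rangle-\langle w-w_h,V\chi-\psi\rangle\le Cn^{3/2}\delta+Cn^{-3/2}.$$

For large $n$ the last term is absorbed by the left-hand side. □

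For $f\in L^2(\Omega)$, let us define a piecewise constant spurious load $f^*$ by

$$f^*|_{\Omega_m}:=\frac1{|\Omega_m|}\int_{\Omega_m}G_m^\top f\,\mathrm dx .$$

The Cauchy–Schwarz inequality gives $\|f^*\|_0\le\delta\|f\|_0$.

**Lemma 6.3** *For all $H$, $h$, and $f\in L^2(\Omega)$,*

$$\|\mathcal Eu(f+f^*)-u_h(f)\|_1\le C\big(\varepsilon_h(f+f^*)+h\|f\|_0\big).$$

PROOF: By (3.2) and (5.1),

$$\widetilde{\mathcal F}(v)-\mathcal F^{\rm eq}(v)=\sum_m(f,G_m\overline v_m)_m=\sum_m(f^*,\overline v_m)_m .$$

By the Poincaré inequality, the last sum differs from $(f^*,v)$ by at most $CH\delta\|f\|_0\|v\|_1$, and $H\delta\le Ch$ by Lemma 6.2. Together with (5.2), this shows that Theorem 4.1 applies with $g=f+f^*$ and $\rho=Ch\|f\|_0$. □

**Theorem 6.1** *Let the reference box, with rational side ratios, and its panels be fixed. For every $f\in L^2(\Omega)$,*

$$u_h(f)\to u(\Theta f)\quad\text{in }H^1(\Omega)\quad\text{as }H\to0 .$$

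*The limit equals $u(f)$ if and only if $\Theta f=f$ almost everywhere.*

PROOF: For $f$ continuous on $\overline\Omega$, we have $f^*\to(\Theta-I)f$ uniformly. The maps $f\mapsto f^*$ are uniformly bounded in $L^2(\Omega)$, so $f+f^*\to\Theta f$ in $L^2(\Omega)$ for every $f$. Now use Lemmas 6.3 and 4.1, estimate (3.1), and the continuity and injectivity of $f\mapsto u(f)$. □

The next theorem holds whether or not $\Theta=I$.

**Theorem 6.2** *Let $R>0$ and $e_h(R):=\sup_{\|f\|_0\le R}\|\mathcal Eu(f)-u_h(f)\|_1$. Then*

$$cR\,(h/H)^{5/2}-o(1)\le e_h(R)\le CR\,(h/H)^{3/2}+o(1),$$

*where $o(1)\to0$ as $h\to0$, uniformly in $H$ and the grid. Thus, along any sequence of discretizations with $h\to0$, we have $e_h(R)\to0$ if and only if $H/h\to\infty$.*

PROOF: By Lemmas 6.3 and 4.1, we may replace $u_h(f)$ by $\mathcal Eu(f+f^*)$ at the cost of $o(1)$. By Lipschitz continuity, $e_h(R)\le CR\delta+o(1)$.

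Conversely, let $b$ be a unit eigenvector of $|Q|^{-1}\int_QG^\top G$ for the eigenvalue $\delta^2$, and put $f:=R\delta^{-1}G_mb$ in each $\Omega_m$. Then $\|f\|_0=R$ and $f^*=R\delta b$. The difference $z:=u(f+f^*)-u(f)$ satisfies $\mathcal Lz=R\delta b$ in $\Omega$. Testing with $b$ times a fixed bump gives $\|z\|_1\ge cR\delta$. As in (3.1), $\|z-\mathcal Ez\|_1\le CHR\delta\le CRh$. Hence $e_h(R)\ge cR\delta-o(1)$, and Lemma 6.2 completes the proof. □

## 7 Convergence to a Wrong Solution

We shall now show that in general $\Theta_{33}\ne1$. By Theorem 6.1, the limit is then wrong for every nonzero constant vertical load, such as that used in [1]. Let us call a mesh with $n=1$ *coarsest*; it has twelve panels.

**Lemma 7.1** *Fix the box, $n\ge2$, and the diagonals, and let $s_1^i\to l_i$ for $i=1,2,3$. Then $\Theta$ converges to the matrix of the coarsest mesh whose diagonals are those of the expanding rectangles.*

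PROOF: The densities $w_h$ are Galerkin projections of $w$, so they are bounded in $H^{-1/2}(\Gamma)$. Any weak limit is constant in the interior of each of the twelve limit panels. It therefore differs from a panelwise constant density by an element of $H^{-1/2}(\Gamma)$ supported in finitely many segments. Such an element is zero, because functions vanishing near these segments are dense in $H^{1/2}(\Gamma)$.

The indicators of the limit panels are $L^2$ limits of panel indicators, so the weak limit solves the Galerkin equations of the coarsest mesh. Finally, the entries of $\Theta$ are continuous linear functionals of the densities $w_h$. □

**Lemma 7.2** *Let $\nu\in(0,1/2)$ and $Q=(0,1)^2\times(0,L)$. If $L$ is sufficiently large, then $\Theta_{33}>1$ for every coarsest mesh.*

PROOF: The constants in this proof do not depend on $L$. Let $\Sigma:=(0,1)^2$, and let $\mu$ be the area measure on $\Sigma$ minus one quarter of the arc length on $\partial\Sigma$. Its total mass is zero. Put

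$$p(x):=\int_0^L\!\!\int U(x-y)e_3\,\mathrm d\mu(y')\,\mathrm dy_3,\qquad y=(y',y_3).$$

Take $b=e_3$. Since $Ye_3$ has the mean $e_3$ on each of the eight lateral panels, the symmetry of $U$ gives

$$L(\Theta_{33}-1)=\langle w_h,p\rangle. \tag{7.1}$$

For $x\in\overline Q$, the inner integral in $p$ is $O(|x_3-y_3|^{-2})$ for $|x_3-y_3|\ge1$, because $\mu$ has zero mass. It is at most logarithmically singular at $y_3=x_3$. So $p$ is bounded on $\Gamma$, and it differs by $O\big(1/(1+\min\{x_3,L-x_3\})\big)$ from the integral over all $y_3\in\mathbb R$. The latter equals

$$p_\infty(x')=-2c_0(\kappa+1)\int\ln|x'-y'|\,\mathrm d\mu(y')\;e_3 .$$

On each side of $\Sigma$, this function is symmetric about the midpoint. A lateral panel weights the side by an affine function, so the mean of $p_\infty$ over the panel equals its mean over $\partial\Sigma$.

By elementary integration, the means of $\ln|x'-y'|$ over $\partial\Sigma\times\partial\Sigma$ and $\partial\Sigma\times\Sigma$ are

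$$\frac{\pi+\ln2}4-\frac32\qquad\text{and}\qquad\frac{\pi+\ln2}3-\frac{11}6,$$

respectively. Hence the mean of $p$ over each lateral panel is $\gamma e_3+O(L^{-1}\ln L)$, where

$$\gamma:=\frac{c_0(\kappa+1)}6\,(4-\pi-\ln2)>0 .$$

For each panel, choose a bump in $\mathbb R^3$ that has the mean one on this panel and vanishes on all the others. Its Dirichlet integral can be made $O(L)$ for a lateral panel, by stretching a fixed bump in the direction $x_3$, and $O(1)$ for an end panel. Combining these bumps, we get a field $q$ with the same panel means as $p-\gamma e_3$ and with $\|\nabla q\|_{L^2(\mathbb R^3)}\le C$.

Let $k_L:=\langle w_h,e_3\rangle=a_{\mathbb R^3}(Ye_3,Ye_3)$. By (7.1) and (F2),

$$L(\Theta_{33}-1)=\gamma k_L+a_{\mathbb R^3}(Ye_3,q)\ge\gamma k_L-Ck_L^{1/2}.$$

Finally, let $t$ equal $e_3$ on the lateral panels and zero elsewhere. Then

$$k_L\ge\frac{\langle t,e_3\rangle^2}{\langle Vt,t\rangle}\ge\frac{cL}{\ln L}\to\infty,$$

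which proves the lemma. □

**Theorem 7.1** *For every $\nu\in(0,1/2)$, every $n\ge1$, and every choice of diagonals, $\Theta_{33}\ne1$ for all grids outside a closed subset of $\mathcal S_n$ of measure zero. In particular, arbitrarily close to the uniform grid of the cube there are grids with rational side ratios for which $u_h(f)$ converges, as $H\to0$, to a limit different from $u(f)$ for every nonzero constant vertical load $f$.*

PROOF: By Lemmas 7.1 and 7.2, $\Theta_{33}-1$ does not vanish identically on $\mathcal S_n$. It is analytic by Lemma 6.1, so its zero set is closed and has measure zero. The complement is open and dense, so the rational grids in it are dense too. Theorem 6.1 gives the last assertion. □

Let us finally consider exactly cubic subdomains.

**Theorem 7.2** *Let $Q$ be the unit cube.*

*(i) Let $n=2$, let the grid be uniform, and let all diagonals pass through the centres of the faces. Then $\Theta=\theta I$, and $\theta\ne1$ for all $\nu\in(0,1/2)$ with at most nine exceptions.*

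*(ii) There is a finite set of Poisson ratios outside of which, for every $n$ and every choice of diagonals, $\Theta_{33}\ne1$ for almost all grids of $Q$.*

PROOF: (i) The 48 symmetries of the cube permute the 48 panels simply transitively. They commute with $\Theta$, so $\Theta=\theta I$. For $b=e_3$, the density satisfies

$$w_h(Jx)=(e_3^\top Je_3)\,Jw_h(x)$$

for the 16 symmetries $J$ with $Je_3=\pm e_3$, the centre of the cube being the origin. Such densities form a space of dimension nine.

On this space, the Galerkin matrix is $c_0(\kappa\mathsf A+\mathsf B)$, where $\mathsf A$ is the positive definite matrix of the kernel $I/|x|$. The integrals over $Q$ of the potentials of the basis functions are $c_0$ times affine functions of $\kappa$. By Cramer's rule,

$$\theta-1=\frac{\mathcal P(\kappa)}{\det(\kappa\mathsf A+\mathsf B)},$$

where $\mathcal P$ is a polynomial of degree at most nine. It suffices to show that $\theta_\infty:=\lim_{\kappa\to\infty}\theta\ne1$.

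The number $\theta_\infty$ is the factor obtained with the scalar kernel $1/|x|$. Let $\alpha$ and $\beta$ be the means, over $x$ in a face, of $\int_\Gamma|x-y|^{-1}\mathrm ds_y$ and $\int_Q|x-y|^{-1}\mathrm dy$. By symmetry, the first potential has the mean $\alpha$ on every panel. The scalar Galerkin density is therefore the constant $1/\alpha$, and $\theta_\infty=6\beta/\alpha$.

Let $I_s$, $I_a$, and $I_o$ be the integrals of $1/|x-y|$ over a pair of identical, adjacent, and opposite faces, so that $\alpha=I_s+4I_a+I_o$. The function

$$\Psi(l):=8\int_0^{l_1}\!\!\int_0^{l_2}\!\!\int_0^{l_3}\frac{(l_1-x_1)(l_2-x_2)(l_3-x_3)}{|x|}\,\mathrm dx$$

is homogeneous of degree five. At $l=(1,1,1)$ we have

$$\partial_1\Psi=2\beta,\qquad \partial_1^2\Psi=2I_o,\qquad \partial_1\partial_2\Psi=4I_a.$$

Euler's identity for $\partial_1\Psi$ gives $I_o+4I_a=4\beta$. The two remaining integrals are elementary:

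$$I_s=4\ln(1+\sqrt2)-\tfrac43(\sqrt2-1)=2.9732\ldots,$$

$$\beta=4\int_{(0,1)^3}\frac{(1-x_2)(1-x_3)}{|x|}\,\mathrm dx=\frac53\left(\ln(1+\sqrt2)+\ln(2+\sqrt3)-\frac\pi3\right)+\frac{1+\sqrt2-2\sqrt3}3=1.5685\ldots$$

Consequently,

$$\theta_\infty=\frac{6\beta}{I_s+4\beta}=1.0177\ldots\neq1 .$$

(ii) Each panel of a coarsest mesh is a union of four panels of the mesh in (i). So the scalar Galerkin density is again $1/\alpha$, and $\Theta_{33}\to\theta_\infty$ as $\kappa\to\infty$. Hence, for each of the eight coarsest meshes, the rational function $\Theta_{33}-1$ of $\kappa$ has finitely many zeros. Exclude the corresponding values of $\nu$, and apply Lemmas 7.1 and 6.1 with $l=(1,1,1)$ fixed. □

## 8 Comments and Conclusions

For decompositions into congruent boxes, we have identified the limit of the Total BETI discretization of [1] in the regime where its solver is scalable. The approximate Steklov–Poincaré operator is consistent in this regime. The approximate Newton operator in general is not, since it assigns a wrong weight to every subdomain. The factor is $1.0177\ldots$ for the scalar Laplace kernel on the mesh of Theorem 7.2(i), and it does not change when the subdomains shrink. This does not contradict the results of [1], which concern the algebraic problem.

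With the original load vector, uniform convergence requires $H/h\to\infty$, whereas the scalability theorem requires $H/h$ to be bounded. With the equilibrated load vector of Section 5, both convergence and scalability hold for bounded $H/h$.

Two questions remain open. We have not computed $\Theta$ for any particular material, so our results do not decide whether $\Theta\neq I$ for a prescribed uniform mesh and a prescribed Poisson ratio, such as $\nu=0.24$ in [1]. Theorem 6.2 does cover these cases, but its loads oscillate on the scale $H$. We have also not determined the exact order of $\delta$ between the two bounds of Lemma 6.2.
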